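\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning of Linear Rankers from Top-$k$ Feedback:\\
Minimax Rates and a Computational Barrier at $k=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner ranks $m$ documents for each of $T$ queries. It is charged for every misordered pair, but sees the relevance of only the top $k$ documents. We determine how well it can do when some linear function ranks all queries correctly with margin $1/U$. For every $2\le k\le m$ the minimax regret is $\Theta(m^2U^2+(m-k)U\sqrt{mT})$. An efficient algorithm attains this rate, and on arbitrary data its ranking loss exceeds the RankSVM loss of the best linear ranker by at most the same amount. For $k=1$ and $m\ge3$ the minimax regret is $m^2U\sqrt T+m^{5/3}U^{2/3}T^{2/3}$, up to a logarithmic factor. Efficient learners, however, cannot approach this rate. If Learning with Errors (LWE) is hard for polynomial time, then no polynomial-time learner with top-$1$ feedback has regret $\mathrm{poly}(d,U)\,T^{1-\delta}$ in dimension $d$. If LWE is subexponentially hard, then no such learner beats a random permutation by a constant fraction, even on i.i.d.\ data. Two judgments per query are therefore sufficient and, under LWE, necessary for learning a linear ranker efficiently. The same exponents of $T$ hold for DCG, NDCG, Average Precision and AUC.
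\end{abstract}

\noindent{\bf Keywords:} Learning to Rank, Partial Monitoring, Minimax Regret, Computational Hardness

\section{Introduction}

Ranking functions are trained on relevance judgments, and judgments are costly. A deployed system may display a long list and obtain a rating for only its first few entries. \citet{CT16} modeled this as an online game with \emph{top-$k$ feedback}, in which the whole list is evaluated but only the first $k$ relevances are revealed. For a fixed set of items, they and \citet{ZT23} found the minimax dependence on the horizon for the common unnormalized ranking measures.

Search is closer to their \emph{contextual} setting, where each query brings new documents described by features. There \citet{CT16} proved $O(T^{2/3})$ regret for three convex surrogates. The squared and KL surrogates need one judgment per query. The RankSVM surrogate of \citet{J02} needs two, because its gradient has no unbiased estimator based on one. These results concern particular surrogates and a particular estimation method. They leave open the question behind the model: \emph{how much feedback does an efficient learner need in order to produce good rankings, and how fast can it learn?}

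We answer this question in the standard setting in which linear rankers are efficiently learnable from full feedback, namely separability with a margin. With full feedback, perceptron-like algorithms have bounded total loss in this setting \citep{CT15}. Table~\ref{tab} shows what happens for every other $k$. Regret is measured in the ranking loss itself.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Feedback & Minimax regret & Polynomial-time learners\\
\hline
$2\le k\le m$ & $\Theta\big(m^2U^2+(m-k)U\sqrt{mT}\big)$ & attain the minimax rate\\
$k=1$, $m\ge 3$ & $\widetilde\Theta\big(m^2U\sqrt T+m^{5/3}U^{2/3}T^{2/3}\big)$ & no better than a random permutation\\
\hline
\end{tabular}
\caption{PairwiseLoss at margin $1/U$, for $U\ge3$ and $T\ge U^2$. The lower right entry assumes subexponential LWE (Theorem~\ref{thm:hard}). The other entries are unconditional.}
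\label{tab}
\end{table}

{\bf Two or more judgments}: The nearest earlier results concern classification. The Banditron of \citet{KST08} makes $O(\sqrt T)$ mistakes on separable multiclass data; see \citet{B19} for later progress. Van der Hoeven \citeyearpar{vdH20} showed that the gap between a surrogate and the target loss can absorb the variance of a gradient estimate. This idea was extended to feedback graphs \citep{vdH21} and to structured prediction \citep{S24,S25}. The bandit results for structured prediction use feedback on the loss of the prediction, which top-$k$ feedback does not reveal.

{\bf Our contributions}: We combine the surrogate gap with an exploration rule that promotes just two documents, and only as far as positions $k-1$ and $k$. On any sequence, the resulting ranking loss is at most the comparator's RankSVM loss plus $O(\sqrt T)$ (Theorem~\ref{thm:upper}). The guarantee of \citet{CT16} implies this with $O(T^{2/3})$. We prove a lower bound that matches in all of $m,k,U,T$ (Theorem~\ref{thm:minimax2}), by adapting the apple tasting argument of \citet{HLL00}. In particular, raising $k$ from $2$ to $m/2$ improves the minimax regret by only a constant factor.

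{\bf One judgment}: A ranker orders documents within a query, but does not say where a user will draw the line between relevant and irrelevant. One judgment cannot tell a good document from a lenient user. We show that this ambiguity can simulate arbitrary instance-dependent label noise, even though the ranking data are noiseless. This connects ranking to learning halfspaces with Massart noise. For that problem, \citet{DK22} and \citet{NT22} proved statistical query lower bounds, and \citet{DKMR22} proved hardness under subexponential LWE. \citet{T23} proved a related result for agnostic learning.

{\bf Our contributions}: We determine the minimax regret for $k=1$ up to a logarithmic factor (Theorem~\ref{thm:minimax1}), and then show that efficient learners fail (Theorem~\ref{thm:hard}). From \citet{DK22} and \citet{DKMR22} we take the idea of mixing signals with different periods and lifting by a tensor power. The theorem of the latter paper rules out a small constant error and states no margin. We give a self-contained construction that has an inverse-polynomial margin, forces the loss of random guessing, and also gives a separation under polynomial LWE. Thus the need for a second judgment, which \citet{CT16} observed for one gradient estimator, applies to every efficient algorithm.

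Section~\ref{sec:two} sets up the game and treats $k\ge2$. Section~\ref{sec:one} treats $k=1$. Section~\ref{sec:end} lists open questions.

\section{Online Ranking with Two or More Judgments}
\label{sec:two}

The lower bound constructions for this section and the next are deferred to Appendix A.

\subsection{Notation and Preliminaries}

Fix $m\ge2$ and $1\le k\le m$. A permutation $\sigma$ maps positions to documents, so document $i$ is at position $\sigma^{-1}(i)$. An oblivious adversary chooses $(X_t,R_t)_{t\le T}$. The matrix $X_t\in\reals^{m\times d}$ has rows $x_{t,1},\dots,x_{t,m}$ of Euclidean norm at most $1$, and $R_t\in\{0,1\}^m$ is the relevance vector. In round $t$ the learner sees $X_t$, outputs $\sigma_t$, and observes $R_t(\sigma_t(1)),\dots,R_t(\sigma_t(k))$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

\subsection{Ranking Measures}

{\bf PairwiseLoss and its surrogate}: For a permutation $\sigma$ and a score vector $s\in\reals^m$, let
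\[
\PL(\sigma,R)=\sum_{i,j:\,R(i)>R(j)}\mathbf 1\{\sigma^{-1}(i)>\sigma^{-1}(j)\},\qquad
\phi(s,R)=\sum_{i,j:\,R(i)>R(j)}\big(1-s(i)+s(j)\big)_+ .
\]
The second function is the RankSVM surrogate.

{\bf Definition 1}: A sequence is \emph{$U$-separable} if there is a vector $u$ with $\|u\|\le U$ such that $\ip{u}{x_{t,i}-x_{t,j}}\ge1$ whenever $R_t(i)>R_t(j)$.

On such a sequence the best linear ranker has loss zero, so the regret equals the total loss. The minimax regret is
\[
V_k(m,U,T)=\inf_{\text{learners}}\ \sup\ \E\sum_{t=1}^T\PL(\sigma_t,R_t),
\]
where the supremum is over all dimensions $d$ and all $U$-separable sequences. The learner knows $U$ and $T$. It is \emph{efficient} if its running time is polynomial in $m,d,U,T$ and the bit length of the features.

{\bf DCG, NDCG, AP and AUC}: For each of these measures, as defined in \citet{CT16}, consider the shortfall of $\sigma$ relative to the best permutation for $R$. We take it to be zero when $R$ is constant. The shortfall vanishes exactly when all relevant documents precede all irrelevant ones. There are finitely many pairs $(\sigma,R)$, so there are constants $c_m,C_m>0$ with
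\begin{equation}\label{eq:equiv}
c_m\,\PL(\sigma,R)\le \text{shortfall}(\sigma,R)\le C_m\,\PL(\sigma,R).
\end{equation}

\subsection{Algorithm for Top-$k$ Feedback}

Let $k\ge2$ and $b=m-k+2$. Set $\rho=\min\{1,2U\sqrt{m/T}\}$ if $k<m$, and $\rho=1$ if $k=m$. Put
\[
S=\binom{k-2}{2}+\frac{(k-2)b}{\rho}+\frac1\rho\binom b2,\qquad \eta=\frac3{16S}.
\]

\noindent{\bf Algorithm 1.} Start with $w_1=0$. In round $t$:
\begin{enumerate}
\item Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $[0,1/2]$. Let $\pi_t$ sort the documents by decreasing $\ip{w_t}{x_{t,i}}+\xi_i$. Let $H$ be the set of its first $k-2$ documents and $W$ the set of the other $b$.
\item With probability $1-\rho$, set $P=\emptyset$ and output $\sigma_t=\pi_t$. Otherwise draw a uniformly random two-element set $P\subseteq W$. Output the permutation $\sigma_t$ obtained from $\pi_t$ by moving $P$ to positions $k-1$ and $k$, preserving the order within $P$ and within its complement.
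\item Give each unordered pair of documents the weight
\[
c_{ij}=\begin{cases}
1&\text{if } i,j\in H,\\
b/(2\rho)&\text{if one is in $H$ and the other is in $P$},\\
\binom b2/\rho&\text{if } \{i,j\}=P,\\
0&\text{otherwise.}
\end{cases}
\]
\item Write $\Delta_{ij}=\ip{w_t}{x_{t,i}-x_{t,j}}$ and $A_t=\{(i,j):R_t(i)>R_t(j),\ \Delta_{ij}<1/2\}$. Update
\[
w_{t+1}=w_t+\eta g_t,\qquad g_t=\sum_{(i,j)\in A_t}c_{ij}\,(x_{t,i}-x_{t,j}).
\]
\end{enumerate}
Every pair of positive weight lies in the top $k$, so $g_t$ is computable from the feedback. A round takes $O(md+m\log m+k^2)$ arithmetic operations.

\subsection{Regret Bound}

The random perturbation in step 1 creates a gap between the surrogate and the probability of an error.

\begin{lem}\label{lem:gap}
Let $p(\Delta)=\Pr(\xi_j-\xi_i>\Delta)$ for $i\ne j$. Then $p(\Delta)=0$ for $\Delta\ge1/2$, and $1-\Delta\ge p(\Delta)+3/8$ for $\Delta<1/2$.
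\end{lem}
\begin{proof}
The difference $\xi_j-\xi_i$ has the triangular distribution on $[-1/2,1/2]$, which gives the first claim. For $0\le\Delta<1/2$ we have $p(\Delta)=(1-2\Delta)^2/2\le1/2-\Delta$. For $-1/2\le\Delta\le0$ we have $p(\Delta)=1-(1+2\Delta)^2/2$, so $1-\Delta-p(\Delta)=3/8+2(\Delta+1/4)^2$. For $\Delta<-1/2$ we have $1-\Delta>3/2$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $2\le k\le m$. For every sequence, separable or not, and every $u$ with $\|u\|\le U$, Algorithm 1 satisfies
\[
\E\sum_{t=1}^T\PL(\sigma_t,R_t)\le\sum_{t=1}^T\phi(X_tu,R_t)+\frac43m^2U^2+8(m-k)U\sqrt{mT}.
\]
This holds for multi-graded relevance as well.
\end{thm}
\begin{proof}
Let $\E_t$ denote expectation given the past. Given $\pi_t$, a document of $W$ belongs to $P$ with probability $2\rho/b$, and a pair in $W$ equals $P$ with probability $\rho/\binom b2$. Hence $\E_tc_{ij}=1$ for every pair. The weights always sum to at most $S$, so
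\[
\E_t\|g_t\|^2\le4\,\E_t\Big(\sum_{(i,j)\in A_t}c_{ij}\Big)^2\le4S|A_t|.
\]
Expanding $\|w_{t+1}-u\|^2$ and summing over $t$ gives
\begin{equation}\label{eq:ogd}
\E\sum_t\ip{g_t}{u-w_t}\le\frac{\|u\|^2}{2\eta}+\frac\eta2\,\E\sum_t\|g_t\|^2\le\frac83SU^2+\frac38\,\E\sum_t|A_t|.
\end{equation}
The permutation $\pi_t$ places $j$ above $i$ with probability $p(\Delta_{ij})$. Using $a\ge1-(1-a)_+$ and then Lemma~\ref{lem:gap},
\[
\E_t\ip{g_t}{u-w_t}\ge\sum_{(i,j)\in A_t}(1-\Delta_{ij})-\phi(X_tu,R_t)
\ge\E_t\PL(\pi_t,R_t)+\frac38|A_t|-\phi(X_tu,R_t).
\]
The terms in $|A_t|$ cancel against those in \eqref{eq:ogd}. Each promoted document passes at most $m-k$ others, so exploration reverses at most $2(m-k)$ pairs. Therefore
\[
\E\sum_t\PL(\sigma_t,R_t)\le\sum_t\phi(X_tu,R_t)+\frac83SU^2+2(m-k)\rho T .
\]
The last term is at most $4(m-k)U\sqrt{mT}$. If $\rho=1$, then $S=\binom m2\le m^2/2$ and we are done. If $\rho<1$, then $k<m$, so $b\le3(m-k)$ and $S\le m^2/2+3(m-k)m/\rho$. This gives $\frac83SU^2\le\frac43m^2U^2+4(m-k)U\sqrt{mT}$.
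\end{proof}

\subsection{Minimax Regret}

\begin{thm}\label{thm:minimax2}
For $2\le k\le m$, $U\ge3$ and $T\ge U^2$, and with absolute constants,
\[
V_k(m,U,T)=\Theta\Big(m^2U^2+(m-k)U\sqrt{mT}\Big).
\]
\end{thm}

The upper bound is Theorem~\ref{thm:upper}. The lower bound is proved in Appendix A.

{\bf Discussion}: The first term is the price of learning with full feedback. Each unjudged position adds order $U\sqrt{mT}$. Theorem~\ref{thm:upper} bounds the learner's ranking loss by the comparator's surrogate loss. It does not bound the learner's own surrogate loss. It is also consistent with the $\Omega(T^{2/3})$ bounds of \citet{ZT23}, which compare with the ranking loss of a fixed permutation on data that need not be separable.

\section{Online Ranking with One Judgment}
\label{sec:one}

\subsection{Minimax Regret}

We first place no limit on computation.

\begin{thm}\label{thm:minimax1}
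Let $m\ge3$, $U\ge3$, $T\ge U^2$ and $\Lambda=4U^2\ln(m^2T)$. For an absolute constant $c>0$,
\[
c\Big(m^2U\sqrt T+m^{5/3}U^{2/3}T^{2/3}\Big)\le V_1(m,U,T)\le m^2\sqrt{2\Lambda T}+3m^{5/3}\Lambda^{1/3}T^{2/3}.
\]
The upper bound also holds for $m=2$.
\end{thm}

The lower bound is proved in Appendix A. The upper bound combines the experts construction of \citet{BPS09} with forced exploration as in \citet{CLS06}.

\begin{proof}[Proof of the upper bound]
An expert is a list of $\lfloor4U^2\rfloor$ triples $(t',i,j)\in[T]\times[m]^2$. In round $t$ it forms $w=\sum(x_{t',i}-x_{t',j})$, summing over its triples with $t'\le t$. It then sorts by $X_tw$, breaking ties by index. There are at most $e^{\Lambda}$ experts.

One expert has loss zero. To find it, process the rounds in order, starting from $w=0$. While the current round has a pair with $R_t(i)>R_t(j)$ and $\ip{w}{x_{t,i}-x_{t,j}}\le0$, add $x_{t,i}-x_{t,j}$ to $w$ and record $(t,i,j)$. After $n$ additions, $n\le\ip uw\le U\|w\|\le2U\sqrt n$, so $n\le4U^2$. Pad the list with triples having $i=j$.

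For binary relevance, $\PL(\sigma,R)=\sum_iR(i)\sigma^{-1}(i)-\binom{\|R\|_1+1}2$. It therefore suffices to bound the regret for the linear loss $\sum_iR(i)\sigma^{-1}(i)$, as in \citet{A14}.

Run exponential weights over the experts with rate $\eta'$. In each round, sample an expert and take its ranking. Independently, with probability $\rho$, move a uniformly random document $I$ to the top. In that case, estimate the loss of an expert recommending $\sigma$ by $(m/\rho)R_t(I)\sigma^{-1}(I)$. Otherwise estimate it by $0$. These estimates are nonnegative and unbiased, with second moment at most $m^4/\rho$.

For nonnegative losses, the regret of exponential weights is at most $\Lambda/\eta'$ plus $\eta'/2$ times the sum over rounds of the weighted average of the squared losses \citep[proof of Theorem 3.1]{BC12}. Exploration reverses fewer than $m$ pairs. With the best $\eta'$, the expected loss is thus at most
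\[
m^2\sqrt{2\Lambda T/\rho}+\rho mT .
\]
Taking $\rho=\min\{1,(m^2\Lambda/T)^{1/3}\}$ proves the bound.
\end{proof}

\subsection{Relevant Definitions from Cryptography}

{\bf Definition 2}: An \emph{LWE sample} \citep{R09} with secret $s\in\Z^n$ and modulus $Q$ is $(a,\ip as+e\bmod Q)$. Here $a$ is uniform on $\Z_Q^n$ and $e$ is an independent integer error. A distinguisher receives either independent LWE samples sharing one random secret, or independent uniform elements of $\Z_Q^{n+1}$. Its \emph{advantage} is the difference between its acceptance probabilities in the two cases. We call a sequence of parameters, indexed by $n$, \emph{admissible} if
\[
n^5\le Q\le n^{O(1)},\qquad s\in\{-1,0,1\}^n,\qquad \E|e|=o(Q).
\]

{\bf Assumption P} (polynomial hardness): For some admissible parameters, every distinguisher running in time $n^{O(1)}$ has advantage $n^{-\omega(1)}$.

{\bf Assumption S} (subexponential hardness): For some admissible parameters and some $\beta>1/2$, every distinguisher running in time $2^{n^\beta}$ has advantage $o(1)$.

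The restriction to short secrets is standard. LWE with a uniform secret and Gaussian error reduces to LWE with a binary secret, at the cost of a logarithmic factor in the dimension and a polynomial factor in the error \citep{BLPRS13,M18}. \citet{DKMR22} assume subexponential hardness of LWE for every $\beta<1$.

\subsection{Impossibility of Efficient Learning}

Let $\mu=\lfloor m/2\rfloor\lceil m/2\rceil$. No query has more than $\mu$ pairs of unequal relevance. Hence uniformly random permutations have expected total loss at most $\mu T/2$ on every sequence.

\begin{thm}\label{thm:hard}
Fix $m\ge2$ and an efficient learner with top-$1$ feedback.
\begin{enumerate}
\item[(a)] Under Assumption P, there are no constants $c,\delta>0$ for which its expected loss is at most $c(dU)^cT^{1-\delta}$ for all $d,U,T$ and all $U$-separable sequences in dimension $d$.
\item[(b)] Under Assumption S, the following holds for every $\epsilon>0$, every integer $c\ge1$ and infinitely many $d$. With $U=d^6$ and $T=d^c$, there is a distribution of queries in dimension $d$ whose i.i.d.\ sequences are $U$-separable and satisfy
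\[
\E\sum_{t=1}^T\PL(\sigma_t,R_t)\ge\Big(\frac12-\epsilon\Big)\mu T .
\]
\end{enumerate}
\end{thm}

The proof uses two lemmas. The first turns noisy classification into noiseless ranking.

Let $\omega$ be a random point, let $f(\omega)\in[-1,1]$, and let $\Phi(\omega)\in\reals^d$ have norm at most $1$. Suppose that a vector $u$ satisfies
\begin{equation}\label{eq:sep}
f(\omega)>0\ \Rightarrow\ \ip u{\Phi(\omega)}\ge1,\qquad f(\omega)<0\ \Rightarrow\ \ip u{\Phi(\omega)}\le-1 .
\end{equation}
Build a query as follows. Group $\mathcal A$ consists of $\lfloor m/2\rfloor$ documents with feature vector $\Phi(\omega)$. Group $\mathcal B$ consists of the other documents, with feature vector $0$. Given $\omega$, the set of relevant documents has the following distribution.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccc}
\hline
Relevant set & $\mathcal A$ & $\mathcal B$ & $\mathcal A\cup\mathcal B$ & $\emptyset$\\
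Probability & $f_+$ & $f_-$ & $(1-|f|)/2$ & $(1-|f|)/2$\\
\hline
\end{tabular}
\end{center}
By \eqref{eq:sep}, every sequence of such queries is $\|u\|$-separable. Let $\alpha_t\in[0,1]$ be the fraction of the $\mu$ pairs in $\mathcal A\times\mathcal B$ whose first member is ranked higher by $\sigma_t$.

\begin{lem}\label{lem:ties}
Let $(\omega_t,y_t)$ be i.i.d., with $\omega_t$ distributed as $\omega$, $y_t\in\{\pm1\}$ and $\E[y_t\mid\omega_t]=f(\omega_t)$. Run the learner on the features built from $\omega_t$. Report relevance $(1+y_t)/2$ if its top document is in $\mathcal A$, and $(1-y_t)/2$ otherwise. Then the learner's view has the same law as in the top-$1$ game on i.i.d.\ queries from the distribution above. Moreover,
\[
\E\,\PL(\sigma_t,R_t)=\mu\big(\E f_+-\E[\alpha_ty_t]\big),
\]
where the left side refers to the game and the right side to the simulation.
\end{lem}
\begin{proof}
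Given $\omega_t$ and the past, a document of $\mathcal A$ is relevant with probability $f_++(1-|f|)/2=(1+f)/2$. A document of $\mathcal B$ is relevant with probability $(1-f)/2$. The simulated report has the same conditional law, so the views agree by induction on $t$.

Given $\omega_t$ and $\sigma_t$, the expected loss is $\mu\big(f_+(1-\alpha_t)+f_-\alpha_t\big)=\mu(f_+-\alpha_tf)$. Finally, $\alpha_t$ and $y_t$ are independent given $\omega_t$, so $\E[\alpha_tf(\omega_t)]=\E[\alpha_ty_t]$.
\end{proof}

The second lemma supplies labels of this kind that look independent of the features. It is proved in Appendix B.

\begin{lem}\label{lem:sampler}
Fix admissible parameters, $\epsilon\in(0,1/8]$, and one of two regimes, P or S. For all large $n$ there are an integer $D\ge1$, an explicit map $\Phi$ into the unit ball of $\reals^d$ with $d=(n+2)^D$, and a procedure that converts input samples into i.i.d.\ pairs $(\omega,y)$ with $y\in\{\pm1\}$. None of these depends on the secret, and they have the following properties.
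\begin{enumerate}
\item[(i)] On uniform input, $y$ is independent of $\omega$ and $\E y<0$.
\item[(ii)] On LWE input with any fixed secret, $f(\omega)=\E[y\mid\omega]$ satisfies \eqref{eq:sep} for some $u$ with $\|u\|\le d^6$.
\item[(iii)] In regime P, $D=O(1)$, a pair takes expected time $n^{O(1)}$, and $\E f_+\ge n^{-5}$ for every secret.
\item[(iv)] In regime S, $D=O(\sqrt n\ln n)$, a pair takes expected time $e^{\sqrt n}n^{O(1)}$, and $\E f_+\ge\frac12-3\epsilon$ for every secret.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $U=d^6$ and let $T$ be any fixed power of $d$. Our distinguisher generates $T$ pairs by Lemma~\ref{lem:sampler} and runs the simulation of Lemma~\ref{lem:ties}. It picks $t\in[T]$ uniformly and accepts with probability $(1+\alpha_ty_t)/2$.

On uniform input, $y_t$ has negative mean and is independent of $\alpha_t\ge0$. So the distinguisher accepts with probability at most $1/2$. On LWE input, let $L$ be the learner's expected total loss in the game, averaged over the secret. By Lemma~\ref{lem:ties}, the acceptance probability is $\frac12+\frac12\big(\E f_+-L/(\mu T)\big)$. If the advantage is $\mathrm{adv}$, then
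\begin{equation}\label{eq:adv}
L\ge\mu T\,(\E f_+-2\,\mathrm{adv}).
\end{equation}
Some fixed secret gives loss at least $L$, and its queries are $U$-separable by (ii).

We cut off each rejection loop of the procedure after $n$ times its expected length, and make all random choices to precision $2^{-n}$. This changes the acceptance probabilities by $2^{-\Omega(n)}$. The distinguisher then runs in time $n^{O(1)}$ in regime P, and in time $\exp(O(\sqrt n\ln^2n))\le2^{n^\beta}$ in regime S.

For (a), use regime P. Assumption P and \eqref{eq:adv} give $L\ge n^{-5}T/2$ for large $n$. Since $d\ge n$, this exceeds $c(dU)^cT^{1-\delta}$ when $T$ is a large enough power of $d$.

For (b), use regime S with $\min\{\epsilon/4,1/8\}$ in place of $\epsilon$. Assumption S and \eqref{eq:adv} give $L\ge(\frac12-\epsilon)\mu T$ for large $n$.
\end{proof}

{\bf Discussion}: Take $c>12$ in part (b). On the same distributions, the average loss of Algorithm 1 with $k=2$ tends to zero. So does that of the inefficient top-$1$ learner of Theorem~\ref{thm:minimax1}. Only the combination of one judgment and bounded computation fails.

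The cost of exploration plays no role here. The proof is unchanged if the learner may have any one document judged, regardless of how it ranks the list. The theorem also covers nonlinear scoring functions and every surrogate, convex or not, that is optimized in polynomial time.

\subsection{Regret Bounds for DCG, NDCG, AP and AUC}

Inequality \eqref{eq:equiv} transfers Theorems~\ref{thm:minimax2}, \ref{thm:minimax1} and \ref{thm:hard} to the other measures.

\begin{cor}
Fix $m\ge3$ and measure loss by the shortfall in DCG, NDCG, AP or AUC. For $U\ge3$ and $T\ge U^2$, the minimax regret on $U$-separable sequences is
\[
\widetilde\Theta(U^{2/3}T^{2/3})\ \text{ if }k=1,\qquad\Theta(U\sqrt T)\ \text{ if }2\le k<m,\qquad\Theta(U^2)\ \text{ if }k=m.
\]
Algorithm 1 attains the last two rates. For $k=1$, Theorem~\ref{thm:hard}(a) holds unchanged, and Theorem~\ref{thm:hard}(b) holds with lower bound $\Omega(T)$.
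\end{cor}

For comparison, \citet{CT16} showed that NDCG, AP and AUC have linear minimax regret at $k=1$ on arbitrary data. A margin removes that statistical obstruction, but a computational one remains.

\section{Conclusion and Future Directions}
\label{sec:end}

For linear rankers with a margin, the second judgment per query lowers the minimax exponent from $2/3$ to $1/2$. Under LWE it also turns an intractable problem into one solved by a perceptron-type update. Further judgments change the rate only through the factor $m-k$. Several questions remain.
\begin{itemize}
\item Is the logarithmic factor in Theorem~\ref{thm:minimax1} necessary?
\item Does the conclusion of Theorem~\ref{thm:hard}(b) follow from Assumption P alone?
\item What is the optimal dependence on $m$ and $k$ for top-weighted measures such as NDCG?
\item Our hard instances use relevance standards that vary across queries. Which natural limits on this variation make one judgment enough for efficient learning?
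\end{itemize}

\appendix
\section*{Appendix A. Lower Bounds on the Minimax Regret}

{\bf Reduction to one epoch}: Let $G=\lfloor U^2/5\rfloor$ and $\tau=\lfloor T/G\rfloor$. Then $U^2/10\le G\le U^2/5$ and $\tau\ge T/(2G)$. Suppose that some distribution over $\sqrt5$-separable sequences of length at most $\tau$ forces expected loss $\ell$ on every learner.

Concatenate $G$ independent copies of it, placed in orthogonal subspaces, and fill the unused rounds with $R_t=0$. The direct sum of the separating vectors has squared norm at most $5G\le U^2$. Given the earlier epochs, the learner's behavior in the current epoch is a strategy for a single epoch. Hence $V_k(m,U,T)\ge G\ell$.

Below, $e_0,e_1,\dots$ are orthonormal vectors.

\medskip
{\bf Proof of the lower bound in Theorem~\ref{thm:minimax2}}:

\emph{The first term.} Use one round. Give $\lfloor m/2\rfloor$ documents the feature $e_1$ and the others the feature $0$. A fair coin decides which group is relevant, so one of $\pm e_1$ separates. Every ranking has expected loss $\mu/2\ge m^2/9$. Thus $V_k=\Omega(m^2U^2)$.

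\emph{The second term.} If $\tau<m$, then $T<mU^2$ and $(m-k)U\sqrt{mT}\le m^2U^2$. We may therefore assume $\tau\ge m$ and $k<m$. Put
\[
r=\min\{m-k,\lfloor m/2\rfloor\}\ge\frac{m-k}2,\qquad L=\big\lfloor\sqrt{\tau/m}\big\rfloor,\qquad B=mL .
\]
The epoch has $B$ batches of $L$ rounds each, and $BL\le\tau$. A query in batch $j$ has $\lceil r/2\rceil$ \emph{candidates} with feature $e_j$. Its other documents are \emph{fillers} with feature $e_0$. In each round, a fresh fair coin makes the fillers all relevant or all irrelevant.

Under the law $\mathbb P_0$, candidates are never relevant. Under $\mathbb P_j$, they are relevant in batch $j$ and nowhere else. These laws are separated by $e_0$ and by $e_0+2e_j$ respectively. The adversary uses $\mathbb P_0$ with probability $1/2$, and otherwise uses $\mathbb P_j$ for a uniform $j\in[B]$.

Call a round \emph{cautious} if all candidates are in the last $r$ positions. Let $p_j$ be the probability under $\mathbb P_0$ that batch $j$ contains a round that is not cautious. Let $\bar p$ be the average of the $p_j$.

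In a round that is not cautious, some candidate lies above the last $r$ positions. Those positions then hold at least $r-\lceil r/2\rceil+1\ge r/2$ fillers. The coin is independent of the ranking, so under $\mathbb P_0$ the round costs at least $r/4$ in expectation. The expected loss under $\mathbb P_0$ is thus at least $B\bar p\,r/4$.

A cautious round reveals only fillers, since $m-r\ge k$. So the learner's views under $\mathbb P_j$ and $\mathbb P_0$ can be coupled to agree until its first incautious ranking in batch $j$, or until that batch ends. Each round of batch $j$ is therefore cautious with probability at least $1-p_j$ under $\mathbb P_j$. In such a round the fillers are irrelevant with probability $1/2$, and the loss is then at least $(r/2)(m-r)\ge rm/4$. The expected loss under $\mathbb P_j$ is thus at least $(1-p_j)Lrm/8$.

Averaging over the adversary's choice gives
\[
\ell\ge\frac12\cdot\frac{mL\bar p\,r}4+\frac12\cdot\frac{(1-\bar p)Lrm}8\ge\frac{rmL}{16}\ge\frac{(m-k)\sqrt{m\tau}}{64}.
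\]
Multiplying by $G$ gives $\Omega((m-k)U\sqrt{mT})$. The larger of the two terms is at least half their sum. \qed

\medskip
{\bf Proof of the lower bound in Theorem~\ref{thm:minimax1}}:

Let $a=\lfloor m/3\rfloor\ge m/5$ and $0<\epsilon\le1/2$. Groups $\mathcal A$ and $\mathcal B$ have $a$ documents each, with features $e_1$ and $-e_1$. The remaining documents, at least $m/3$ in number, are fillers. They have feature $e_0$ and are always relevant.

A uniform sign $\theta$, fixed for the epoch, favors $\mathcal A$ if $\theta=1$ and $\mathcal B$ otherwise. The $\tau$ rounds are independent given $\theta$. With probability $\epsilon$, the favored group is relevant and the other is not. Otherwise a fair coin makes both groups relevant or both irrelevant. The vector $\frac32e_0+\frac\theta2e_1$ separates.

Call a round a \emph{probe} if its top document is not a filler. Let $\nu$ be the expected number of probes, averaged over $\theta$. The top document of a probe is irrelevant with probability at least $1/4$, and it precedes every filler. So the expected loss is at least $\nu m/12$.

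Only probes carry information about $\theta$. Each returns a Bernoulli variable whose mean is $(1+\epsilon)/2$ under one sign and $(1-\epsilon)/2$ under the other. The relative entropy between these is $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. Apply the chain rule under the sign with fewer expected probes, and then Pinsker's inequality. The two laws of the learner's history are within total variation distance $\sqrt{3\epsilon^2\nu/2}$.

Let $\alpha_t$ be the fraction of pairs in $\mathcal A\times\mathcal B$ whose first member is ranked higher, and let $\E_\pm$ denote expectation given $\theta=\pm1$. If $\nu\le1/(6\epsilon^2)$, the distance is at most $1/2$. These pairs then contribute expected loss
\[
\frac{\epsilon a^2}2\big(1-\E_+\alpha_t+\E_-\alpha_t\big)\ge\frac{\epsilon a^2}4
\]
in every round.

First take $\epsilon=(6\tau)^{-1/2}$. Then $\nu\le\tau=1/(6\epsilon^2)$ always holds, so $\ell=\Omega(m^2\sqrt\tau)$. Next take $\epsilon=\frac12(m\tau)^{-1/3}$. Then
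\[
\ell\ge\min\Big\{\frac{\epsilon a^2\tau}4,\ \frac m{72\epsilon^2}\Big\}\ge\frac{m^{5/3}\tau^{2/3}}{200}.
\]
Multiplying each bound by $G$ gives the two terms. \qed

\section*{Appendix B. Construction of the Hard Distribution}

{\bf Proof of Lemma~\ref{lem:sampler}}: LWE lets us generate a label whose mean is a periodic function of a hidden linear form $z$. We average over a band of frequencies. The waves reinforce each other near $z=0$ and cancel for large $|z|$. After a small negative shift, the mean has few sign changes, and a polynomial of low degree represents its sign. Constants below may depend on $\epsilon$, and $n$ is large.

\medskip
{\bf Parameters}: Let $F(\theta)=\sum_{j=1}^Mc_j\cos(j\theta)$ be a Fej\'er mean of the square wave $\mathrm{sign}(\cos\theta)$. Then $|F|\le1$ and $|c_j|\le2$, so $F$ is $2M^2$-Lipschitz. By Fej\'er's theorem we can choose $M=M(\epsilon)$ so that
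\begin{equation}\label{eq:fejer}
F(0)\ge1-\epsilon,\qquad\frac1{2\pi}\int_0^{2\pi}F(\theta)_+\,d\theta\ge\frac{1-\epsilon}2 .
\end{equation}
Put $N=n+1$, $h=n^3$, $q=2h+1$ and $\Omega=\{-h,\dots,h\}^N$. The band of frequencies is $\mathcal L=\{\ell_0-J+1,\dots,\ell_0\}$, where
\[
\begin{array}{lll}
\text{regime P:}&\ell_0=\lceil2NQ/q\rceil,&J=\lceil\ell_0/2\rceil;\\[2pt]
\text{regime S:}&\ell_0=\lfloor Q/q\rfloor,&J=\lceil\kappa\ell_0\rceil,\quad\kappa=1/(\sqrt n\ln n).
\end{array}
\]
In both regimes $N\ell_0=o(Q)$ and $MhN\le Q/2$.

\medskip
{\bf The procedure}: Draw $\ell$ uniformly from $\mathcal L$ and set $C=\lceil\ell q/Q\rceil$.
\begin{enumerate}
\item Take a fresh input sample $(a,b)$, draw $\psi$ uniformly from $\Z_Q$, and set $A=(a,b+\psi)\in\Z_Q^N$.
\item Choose $A'$ uniformly among the vectors in $\{-\ell h,\dots,-\ell h+CQ-1\}^N$ that are congruent to $A$ modulo $Q$.
\item If $A'\notin\{-\ell h,\dots,-\ell h+\ell q-1\}^N$, return to step 1 with the same $\ell$. Otherwise write $A'=\ell\omega+r$, with $\omega\in\Omega$ and $r\in\{0,\dots,\ell-1\}^N$.
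\item Output $\omega$ and a random sign $y$ with mean $\big(F(2\pi\psi/Q)-\epsilon\big)/(1+\epsilon)$.
\end{enumerate}
For either kind of input, $A$ is uniform. Hence step 3 accepts with probability $(\ell q/(CQ))^N$. In regime P we have $\ell q\ge NQ$, so this probability is at least $(1+1/N)^{-N}\ge1/3$. In regime S we have $C=1$ and $\ell q\ge(1-\kappa)(Q-q)\ge(1-2\kappa)Q$, so it is at least $\exp(-\sqrt n)$. This proves the claimed running times.

\medskip
{\bf Uniform input}: Here $b$ is uniform and independent of $a$, so $\psi$ is independent of $A$. After acceptance, $\psi$ is still uniform and independent of $\omega$. Since $M<Q$, we have $\E F(2\pi\psi/Q)=0$. This proves (i).

\medskip
{\bf LWE input}: Fix the secret $s$. Put $v=(-s,1)\in\{-1,0,1\}^N$ and $z=\ip v\omega$, an integer with $|z|\le hN$. Because $\psi$ is uniform, $A$ is independent of the error $e$. So, given $\ell$ and acceptance, the variables $\omega,r,e$ are independent, $\omega$ and $r$ are uniform, and $e$ keeps its distribution. In particular $\omega$ is independent of $\ell$. Moreover,
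\[
\psi\equiv\ip vA-e\equiv\ell z+\ip vr-e\pmod Q .
\]
It follows that
\[
f(\omega)=\frac{K(z)-\epsilon}{1+\epsilon},\qquad\text{where}\quad
K(z)=\E_{\ell,r,e}\,F\Big(\frac{2\pi}Q\big(\ell z+\ip vr-e\big)\Big).
\]
Let $K_0(z)=\E_\ell F(2\pi\ell z/Q)$. For all real $z$ and all secrets, the Lipschitz bound gives
\begin{equation}\label{eq:noise}
|K(z)-K_0(z)|\le4\pi M^2\,\frac{N\ell_0+\E|e|}Q=o(1).
\end{equation}
By \eqref{eq:fejer} and \eqref{eq:noise}, $K(0)-\epsilon\ge1/2$.

\medskip
{\bf Counting sign changes}: Let $z$ be real with $0<|z|\le hN$, and let $1\le j\le M$. Then $j|z|/Q\le1/2$, and summing a geometric series gives
\[
\big|\E_\ell\cos(2\pi j\ell z/Q)\big|\le\frac1{J\,|\sin(\pi jz/Q)|}\le\frac Q{2J|z|}.
\]
Hence $|K_0(z)|\le MQ/(J|z|)$. Put $Z=2MQ/(\epsilon J)$. By \eqref{eq:noise}, $K(z)<\epsilon$ whenever $Z\le|z|\le hN$. So every zero of $K-\epsilon$ in $[-hN,hN]$ has modulus less than $Z$.

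As a function of a complex variable, $K-\epsilon$ is entire, and
\[
|K(z)-\epsilon|\le(2M+1)\exp(2\pi M\ell_0|z|/Q).
\]
By Jensen's formula, an entire function $g$ with $g(0)\ne0$ has at most $\ln\big(\max_{|z|=3Z}|g(z)|/|g(0)|\big)$ zeros in the disk $|z|\le Z$. Thus $K-\epsilon$ has at most
\[
D_0=\Big\lceil\ln(4M+2)+\frac{38M^2\ell_0}{\epsilon J}\Big\rceil
\]
zeros in $[-hN,hN]$. Set $D=2D_0$. This number does not depend on the secret. It is $O(1)$ in regime P and $O(1/\kappa)$ in regime S.

\medskip
{\bf Features and margin}: Color each integer $z\in[-hN,hN]$ according to whether $K(z)>\epsilon$. If $z$ and $z+1$ have different colors, then $K-\epsilon$ has a zero in $[z,z+1]$. Each zero lies in at most two such intervals. So the color changes after at most $D$ integers, which we call $z_1,z_2,\dots$.

With the appropriate overall sign, the polynomial
\[
p(z)=\pm\prod_i(2z-2z_i-1)
\]
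is positive at the integers where $K(z)>\epsilon$ and negative at the others. Its values there are odd integers, so they have modulus at least $1$. Append factors equal to $1$ until there are exactly $D$ factors. Define
\[
\widetilde\omega=\frac{(\omega,h)}{h(N+1)}\in\reals^{n+2},\qquad\Phi(\omega)=\widetilde\omega^{\otimes D}\in\reals^d .
\]
Then $\|\Phi(\omega)\|\le1$, and the coordinates of $\Phi(\omega)$ are rationals with $O(D\log n)$ bits. Each factor of $p$ equals $\ip{u_i}{\widetilde\omega}$, where
\[
u_i=(N+1)\,(2hv,\,-2z_i-1)\qquad\text{or}\qquad u_i=(N+1)\,(0,1).
\]
In both cases $\|u_i\|\le5hN(N+1)\le(n+2)^6$. Hence $u=\pm u_1\otimes\dots\otimes u_D$ satisfies $\|u\|\le d^6$ and $\ip u{\Phi(\omega)}=p(\ip v\omega)$. This proves (ii).

\medskip
{\bf The positive part in regime P}: The variable $z=\ip v\omega$ is a sum of independent uniform variables on $\{-h,\dots,h\}$. Its distribution is symmetric and log-concave, so $0$ is a mode and $\Pr(z=0)\ge1/(2hN+1)$. On this event $f\ge1/(2+2\epsilon)\ge4/9$. Therefore $\E f_+\ge n^{-5}$, which completes (iii).

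\medskip
{\bf The positive part in regime S}: Every $\ell\in\mathcal L$ satisfies $|\ell-\ell_0|\le\kappa Q/q$. Also $\E|z|\le(\E z^2)^{1/2}\le h\sqrt N$. Hence
\[
\E\,\big|K_0(z)-F(2\pi\ell_0z/Q)\big|\le4\pi M^2\,\frac{\kappa h\sqrt N}q=o(1).
\]
The last coordinate of $v$ is $1$. So, given the other coordinates of $\omega$, the angle $2\pi\ell_0z/Q$ is uniform on an arithmetic progression with $q$ terms and step $2\pi\ell_0/Q=(1-o(1))\,2\pi/q$. The average of $F_+$ over this progression is a Riemann sum of a Lipschitz periodic function. It converges to the integral in \eqref{eq:fejer}, uniformly in the starting point.

Together with \eqref{eq:noise}, this gives $\E K(z)_+\ge(1-\epsilon)/2-o(1)$. Since $f_+\ge K_+-2\epsilon$, we conclude that $\E f_+\ge\frac12-3\epsilon$. This completes (iv). \qed

\end{document}
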